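# Ranking a Growing Digital Library with Polylogarithmic Regret per Item

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine repeatedly orders a list of items and observes which one is clicked. Delage showed that gradient descent with restarts has K-L regret $O(T^{3/4})$ in a growing library, provided that the competing policies have norm $O(T^{1/4})$. We present RouteRank, which competes with a larger class: each of the $N$ items has an unrestricted fitness parameter, added to a linear score in $d$ query-dependent features. On every fixed sequence of queries and clicks, its expected regret is $N+d$ times a polylogarithmic factor. Lists may have any length, the size of the fitness parameters does not enter the bound, and the norm of the feature weights enters only through its logarithm. For any fixed $\varepsilon>0$, the amortized work is $(d+1)^2$ per listed item plus $N^\varepsilon$ per query, up to polylogarithmic factors. The published methods with logarithmic regret that we know of need a bound on every parameter, and either maintain an $N\times N$ matrix or sample from a posterior.

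## 1 Introduction

The users of a digital library arrive one at a time. Each submits a query, receives an ordered list of relevant items, and clicks on one of them. New items keep arriving, and each brings a parameter that must be learned from these clicks. A ranking mechanism should learn the parameters quickly without touching the whole library at every query.

Delage [7] studied this problem with no statistical assumption on the users. His main result, Theorem 4.4, divides time into cycles of doubling length. Suppose that in cycle $m$ the diameter $D_m$ of the parameter set and the largest feature norm $F_m$ satisfy $D_mF_m<K2^{m/4}$. Then his algorithm GPER has regret at most $10K(T^{3/4}+1)$. In his running example and experiments every item has its own parameter. The norm constraint leads him to recommend that the library grow more slowly than $\sqrt T$.

We improve this theorem in three respects.

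1. **Rate.** The bound becomes $O(NL^7+dL^9)$, where $L$ is logarithmic in $N$, $T$ and the norm of the feature weights. The linear dependence on $N+d$ is necessary.
2. **Competing policies.** The growth condition is removed, and the item parameters are arbitrary real numbers.
3. **Cost.** These gains do not require second-order computations over the library. The work per query grows with $N$ only as $N^\varepsilon$.

The new bound holds in expectation over the mechanism's internal coins. Mixing with GPER also retains Delage's deterministic bound, up to an additive $\log2$.

Section 2 discusses earlier work and Section 3 describes the model. Section 4 presents the algorithm and bounds its regret, first for a static library and then for a growing one. Section 5 compares the available guarantees.

## 2 Related Work

The K-L cost is a multinomial logistic loss, so the strongest competing results come from online logistic regression. Consider dimension $p$ and comparator norm $B$. Gradient descent [19] has regret $O(B\sqrt T)$. For pairs of items it is the Elo system (see Tang et al. [16]). Online Newton Step [11] has regret $pe^{O(B)}\log T$. Hazan, Koren and Levy [12] showed that, in general, a learner that fixes its parameter before seeing the query cannot achieve $\mathrm{poly}(B)\log T$.

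Learners that see the query first do better. Bayesian mixtures achieve $O(p\log(BT))$ (Kakade and Ng [15], Foster et al. [9]). The 2026 implementation of Di Gennaro et al. [8] needs total time $\tilde O(B^3T^5)$ for two classes, with dimension factors suppressed. AIOLI [13] achieves $O(pB\log(BT))$ with order $p^2$ work per round. FOLKLORE [2] and GAF [14] extend this type of bound to several classes. In our setting $p=N+d$, so these methods become expensive as the library grows.

Our algorithm draws on several known ideas. Inserting an edge only between distant vertices is the greedy spanner rule [4]. Keeping a few reweighted observations follows online row sampling [6], and we count feature directions by determinant doubling, as in [1]. Pushing flow around short cycles in a dynamic graph is suggested by fast flow algorithms [5]. Adding and dropping constraints recalls Vaidya's cutting plane method [17]. Our score bonus plays the role of the linear correction in FOLKLORE. Random pivots in tournaments appear in [3], and replacing a fixed point by an average of iterates appears in [18]. The only substantial result that our main proof takes as given is the dynamic distance oracle of Haeupler, Long and Saranurak [10].

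## 3 A Ranking Model with Item Fitness

### 3.1 Competing Policies

At time $t$ the mechanism receives a query $q_t$, a nonempty list $S_t$, and features $\Phi_t(q_t,i)\in\mathbb R^d$ for $i\in S_t$. We allow $d=0$. A policy $\vartheta=(b,\theta)$ gives item $i$ the score

$$s_i=b_i+\Phi_t(q_t,i)^{\mathsf T}\theta=x_i\cdot\vartheta,\qquad x_i=(e_i,\Phi_t(q_t,i)).$$

It builds a ranking by drawing items without replacement, with probabilities proportional to $e^{s_i}$. The policies of [7] are those with $b=0$.

Cycle $m$ consists of the times $2^{m-1}\le t<2^m$. At its start, the mechanism knows a feasible set $\Theta_m$ and a bound on the feature norms. After rescaling, we assume that $\|\Phi_t\|\le1$ during the cycle and that $\|\theta\|\le B_m$ on $\Theta_m$, with $B_m\ge1$. If $0\in\Theta_m$, one may take $B_m=\max\{1,D_mF_m\}$. There is no constraint on $b$.

### 3.2 K-L Cost and Regret

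Let $y_t\in S_t$ be the clicked item, and let $P_t(i)$ be the probability that the mechanism ranks $i$ first. The K-L cost of [7] is $-\log P_t(y_t)$. For the policy $\vartheta$ it equals

$$\mathrm{cost}_t(\vartheta)=\log\sum_{i\in S_t}e^{s_i-s_{y_t}}.$$

We allow the competitor a different policy in each cycle:

$$\mathcal R(T)=\sum_{t\le T}-\log P_t(y_t)-\sum_m\ \inf_{b,\ \theta\in\Theta_m}\ \sum_{t\le T\text{ in cycle }m}\mathrm{cost}_t(b,\theta).\tag{1}$$

The regret in Theorem 4.4 of [7] uses the projections of a single vector onto the sets $\Theta_m$, so it is at most (1).

The sequence of queries, lists, features and clicks is arbitrary but fixed in advance. Running times count real arithmetic operations, exponentials, logarithms and random draws at unit cost.

**Practical Example (Part 1).** *The running example of [7] has one parameter per item and no other features. In our notation $d=0$, and $b$ is confined to a ball of radius $\alpha2^{m/4}$. GPER guarantees regret $20\alpha(T^{3/4}+1)$ against these balls. Definition (1) asks for a guarantee against every $b$.*

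## 4 Regret Bounds for RouteRank

RouteRank stores a small sample of past pairs of items, called *links*. Each link carries an estimate of the score difference of its pair. A new difference is estimated by combining a few links, and a click causes a gradient step on those links. Links are arranged in levels, and higher levels use smaller steps. A link whose estimate has moved far is deleted. The analysis shows that this movement earns enough negative regret to pay for the replacement.

### 4.1 A Finite Horizon and a Static Library

In this subsection there are at most $n$ items and at most $\tau$ rounds, with $n,\tau\ge2$, and $\|\theta\|\le B$. We drop the index $t$ within a round. Put $\Delta=2B+\log(n\tau)$ and $R=n\Delta$.

**Lemma 4.1.** *For every $(b,\theta)$ there is $b'$ such that, in every round, the scores of $(b',\theta)$ differ by at most $R$ and $\mathrm{cost}_t(b',\theta)\le\mathrm{cost}_t(b,\theta)+1/\tau$.*

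*Proof.* Sort the entries of $b$, and shorten to $\Delta$ every larger gap between consecutive entries. Scores now differ by at most $(n-1)\Delta+2B\le R$. In the sum $\sum_ie^{s_i-s_y}$, terms with $b_i\ge b_y$ do not increase. Every other term is either unchanged or becomes at most $e^{2B-\Delta}=1/(n\tau)$. The sum was at least 1 and increases by at most $1/\tau$. □

#### Routers

Set $\Lambda=3(\lfloor\log_{4/3}n\rfloor+1)$ and $\delta=1/(\Lambda\tau)$. For $h,\kappa\ge1$, an *$(h,\kappa,M)$-router* is a deterministic structure holding an initially empty set of *live* links. Each link $a$ has a vector $v_a$. The router supports three operations, in which $v=x_i-x_k$ for distinct items of the current list.

- **Query** $v$. The answer is either "far" or a *route*. A route is a vector $\chi$ supported on live links, with $\|\chi\|^2\le h$ and
$$\Big|\Big(v-\sum_a\chi_av_a\Big)\cdot(b,\theta)\Big|\le\delta\quad\text{for all }b\text{ and all }\|\theta\|\le B.$$
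- **Insert** a link with vector $v$. This is allowed only if the query $v$ currently returns "far".
- **Delete** a live link. The router may discard other links along with it.

The router must guarantee

$$\#\text{Insert calls}\le M+\kappa\cdot\#\text{Delete calls}.\tag{2}$$

**Proposition 4.2.** *Fix $\varepsilon\in(0,1]$ and let $L_0=\log(n\tau B)$. There is a router with $h,\kappa=O(\log n)$ and $M=O(n+dL_0\log n)$. Up to factors polynomial in $L_0$, it has query time $(d+1)^2$, amortized update time $n^\varepsilon+d^2$, initialization time $n^{1+\varepsilon}+d^2$, and memory $n^{1+\varepsilon}+nd+d^2$. The constants depend only on $\varepsilon$.*

The proof is in Appendix A. Given the parameters of a router, define

$$\sigma=1+\log(n\tau),\quad H=\Lambda^2h,\quad c=768\kappa H,\quad\lambda=64\kappa\sigma,\quad J=\lceil\log_2\max\{R,\lambda\tau\}\rceil,$$

$$\Gamma=\frac{\lambda c}{16\kappa}=48\lambda H=4\sigma c.\tag{3}$$

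We keep one router for each level $j=-J,\dots,J$. The *capacity* and *step size* of level $j$ are

$$c_j=c2^j,\qquad\eta_j=\begin{cases}(\lambda/c)\,2^{-j},&j\ge0,\\(\lambda/c)\,4^{-j},&j<0.\end{cases}$$

At every level,

$$\eta_jc_j\ge2\qquad\text{and}\qquad\eta_jc_j^2\ge\lambda c.\tag{4}$$

A link $a$ inherits $c_a$ and $\eta_a$ from its level. It also has a *value* $w_a$ and a *load* $G_a$. For a vector $f$ indexed by links, write $\|f\|_\eta^2=\sum_a\eta_af_a^2$.

#### Comparing the items of a list

For $k<i$ in $S$, let $j(k,i)$ be the highest level whose router returns a route for $x_i-x_k$, and call that route $\chi(k,i)$. If every router answers "far", put $j(k,i)=-J-1$ and $\chi(k,i)=0$. Queries for the reversed pair are answered by negation, so $j(i,k)=j(k,i)$ and $\chi(i,k)=-\chi(k,i)$. Put $j(k,k)=J$ and $\chi(k,k)=0$.

A pair is *close* if $j(k,i)\ge0$. In any other pair, $i$ *loses* to $k$ if $\chi(k,i)\cdot w<0$, with ties broken by index. Thus exactly one member of the pair loses, and $\chi(k,i)\cdot w\le0$ whenever $i$ loses to $k$.

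**Lemma 4.3.** *By examining $O(|S|)$ pairs in expectation, one can find a nonempty set $C\subseteq S$ and a forest of close pairs on $S$ such that:*

1. *every item outside $C$ has a recorded witness in $S$ to which it loses;*
2. *any two items of $C$ are joined in the forest by a path of at most $\Lambda$ edges.*

*Proof.* Start with $W=S$. While $W$ is nonempty, draw $k$ uniformly from $W$ until $k$ loses to at most $3|W|/4$ members of $W$. On average an item loses to fewer than $|W|/2$ members, so each draw succeeds with probability at least $1/3$. Reject the members that lose to $k$, with witness $k$. Form a star from $k$ and the members close to it. Replace $W$ by the members to which $k$ loses. This produces at most $\Lambda/3$ disjoint stars and examines $O(|S|)$ pairs in expectation.

Let $C$ be the vertex set of the first star. Process each further star, with vertex set $C'$, as follows. While both sets are nonempty, compare any member of $C$ with any member of $C'$. If they are close, add their edge to the forest and stop comparing. Otherwise reject the loser, record its witness, and remove it from its set. Finally replace $C$ by $C\cup C'$.

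This stage makes at most $2|S|$ comparisons. Rejected items remain vertices of the forest, and $C$ stays nonempty and within one component. A path in the forest visits each star at most once and uses at most two of its edges. It therefore has at most $\Lambda$ edges. □

For $k,i\in C$, put

$$j^+(k,i)=\max\{j(k,i),0\},\qquad\rho(k,i)=H\eta_{j^+(k,i)}.$$

If the pair is close, let $\chi^+(k,i)=\chi(k,i)$. Otherwise let $\chi^+(k,i)$ be the sum of the routes along the forest path from $k$ to $i$. In both cases only links of nonnegative level occur. For a policy $\vartheta$, write $U_a=v_a\cdot\vartheta$. Since $\eta_j\le\eta_0$ for $j\ge0$, the triangle inequality gives

$$\|\chi^+(k,i)\|^2\le H,\qquad\|\chi^+(k,i)\|_\eta^2\le\rho(k,i),\qquad|s_i-s_k-\chi^+(k,i)\cdot U|\le1/\tau.\tag{5}$$

The algorithm uses the weights $\beta_l=2^l/(2^{J+1}-1)$ for $l=0,\dots,J$, which sum to 1.

---

**Table 1: One round of RouteRank**

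1. Compute $C$ by Lemma 4.3, and choose any $k_0\in C$.
2. For $l=0,\dots,J$, write $\chi_i^l=\chi^+(k_l,i)$ and $\rho_i^l=\rho(k_l,i)$. Define a distribution on $C$ by $p_i^l\propto\exp(\chi_i^l\cdot w+\rho_i^l)$, and draw $k_{l+1}$ from it.
3. Let $P=(1-1/\tau)\sum_l\beta_lp^l+(1/\tau)\,\mathrm{Unif}(S)$. Draw a ranking with scores $\log P(i)$, and observe the click $y$.
4. If $y\notin C$, let $k$ be its witness and $j=j(k,y)$. Set $f=2^j\chi(k,y)$. With probability $1/(2c)$, insert at level $j+1$ a link with vector $x_y-x_k$, value 0 and load 0.
5. If $y\in C$, set $f=\sum_l\beta_l\sum_ip_i^l(\chi_y^l-\chi_i^l)$. Draw $l$ from $\beta$, and let $j=j^+(k_l,k_{l+1})$. If $l\ge1$ and $j<J$, then with probability $1/(12c_{j+1})$ insert a link at level $j+1$. Give it vector $x_{k_{l+1}}-x_{k_l}$, value $\log p^l_{k_{l+1}}-\log p^{l-1}_{k_l}$ and load 0.
6. For each $a$ in the support of $f$, add $f_a$ to $G_a$ and add $\eta_af_a$ to $w_a$.
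7. While some live link has $|G_a|\ge c_a/2$, delete it.

---

Every insertion is allowed: it occurs above the level of its pair, and no router has changed earlier in the round. In Step 4 we have $|f_a|\le2^j\sqrt h$ on level $j$. In Step 5 we have $|f_a|\le2\sqrt H$ on nonnegative levels. In both cases $|f_a|\le c_a/2$. Step 7 therefore ensures that $|G_a|\le c_a$ at all times.

**Theorem 4.4.** *For every fixed sequence of at most $\tau$ rounds, every $b\in\mathbb R^n$ and every $\|\theta\|\le B$, RouteRank satisfies*

$$\mathbb E\sum_t\big(-\log P_t(y_t)-\mathrm{cost}_t(b,\theta)\big)\le(2J+1)\Gamma M+6.$$

*Proof.* By Lemma 4.1, at a total cost of 1 we may assume that scores differ by at most $R$.

Let $\mathrm{hub}(x)$ equal $x^2/2$ for $|x|\le1$ and $|x|-1/2$ otherwise. Then $\mathrm{hub}(x)\le|x|$, and

$$gx\le\mathrm{hub}(x)+g^2/2\quad\text{for }|g|\le1,\tag{6}$$

$$\mathrm{hub}(x-x')\le2\,\mathrm{hub}(x)+2\,\mathrm{hub}(x'),\qquad\mathrm{hub}(x)\le2(e^x-1-x).\tag{7}$$

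Inequality (6) follows by maximizing $gx-g^2/2$ over $g$. The first part of (7) follows from convexity and $\mathrm{hub}(2x)\le4\,\mathrm{hub}(x)$. The second follows by integrating $|e^x-1|\ge\frac12\min\{|x|,1\}$ from 0.

Let $r_t$ be the regret of round $t$. With $w$ taken at the start of the round, define

$$X_t=f\cdot(U-w)-\tfrac12\|f\|_\eta^2.$$

If round $t$ inserts a link $a$ with initial value $w_a^0$, put $Z_t=1$ and $Y_t=c_a\,\mathrm{hub}(U_a-w_a^0)$. Otherwise put $Z_t=Y_t=0$. All these random variables take finitely many values.

*Step 1: accounting over links.* Throughout the life of a link, $w_a=w_a^0+\eta_aG_a$. Its contribution to $\sum_tX_t$ therefore telescopes to

$$G_a(U_a-w_a^0)-\eta_aG_a^2/2,$$

where $G_a$ is its final load. By (6) with $g=G_a/c_a$, followed by (4), this is at most

$$c_a\,\mathrm{hub}(U_a-w_a^0)-\eta_aG_a^2/4.$$

A link on which Delete was called has $\eta_aG_a^2/4\ge\eta_ac_a^2/16\ge\kappa\Gamma$. Summing over all links and applying (2) to each router, we obtain on every run

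$$\sum_t(X_t-Y_t+\Gamma Z_t)\le\Gamma(\#\text{Insert calls}-\kappa\cdot\#\text{Delete calls})\le(2J+1)\Gamma M.\tag{8}$$

It remains to prove

$$\mathbb Er_t\le\mathbb E(X_t-Y_t+\Gamma Z_t)+5/\tau.\tag{9}$$

We condition on the previous rounds and on Step 1 of Table 1. This determines whether $y\in C$.

*Step 2: the click is outside $C$.* Let $k$ be the witness, $u=s_y-s_k$, and $\alpha=2^{j(k,y)}\le1/2$. The competitor pays at least $\max\{-u,0\}\ge\alpha(|u|-u)$. The mechanism pays at most $\log(n\tau)$.

If $j(k,y)\ge-J$, then $\alpha u\le f\cdot U+1$ and $f\cdot w\le0$. Otherwise $f=0$ and $\alpha u\le2^{-J}R\le1$. In both cases $\alpha u\le f\cdot(U-w)+1$ and $\|f\|_\eta^2\le\lambda h/c$. Hence

$$r_t\le X_t-\alpha|u|+\sigma+\frac{\lambda h}{2c}.$$

The insertion rule gives $\mathbb EY_t=\alpha\,\mathrm{hub}(u)\le\alpha|u|$. By (3),

$$\Gamma\,\mathbb EZ_t=\frac{\Gamma}{2c}=\sigma+\frac{12\lambda H}{c}.$$

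These relations prove (9) in this case.

*Step 3: the click is in $C$.* Let $p^*$ be the distribution on $C$ proportional to $e^{s_i}$. The competitor pays at least $-\log p_y^*$. Write

$$\xi_i^l=\log\frac{p_i^*}{p_i^l},\qquad\mathrm{KL}_l=-\sum_ip_i^l\xi_i^l,\qquad\bar\rho^l=\sum_ip_i^l\rho_i^l.$$

Jensen's inequality and $-\log(1-1/\tau)\le2/\tau$ give $r_t\le\sum_l\beta_l\xi_y^l+2/\tau$. We have the identity

$$\xi_y^l=\sum_ip_i^l(\xi_y^l-\xi_i^l)-\mathrm{KL}_l,$$

and (5) gives

$$\xi_y^l-\xi_i^l\le(\chi_y^l-\chi_i^l)\cdot(U-w)-\rho_y^l+\rho_i^l+2/\tau.$$

Convexity and (5) also give $\frac12\|f\|_\eta^2\le\sum_l\beta_l(\rho_y^l+\bar\rho^l)$. When these bounds are combined, the terms $\rho_y^l$ cancel:

$$r_t\le X_t+\sum_l\beta_l(2\bar\rho^l-\mathrm{KL}_l)+4/\tau.\tag{10}$$

We first bound $\mathbb EY_t$. The candidate link with index $l\ge1$ has

$$U_a-w_a^0=\xi^l_{k_{l+1}}-\xi^{l-1}_{k_l}.$$

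Given $k_l$, the item $k_{l+1}$ has law $p^l$, and $\sum_ip_i^l(e^{\xi_i^l}-1-\xi_i^l)=\mathrm{KL}_l$. Thus (7) gives $\mathbb E\,\mathrm{hub}(\xi^l_{k_{l+1}})\le2\,\mathbb E\,\mathrm{KL}_l$ for every $l\ge0$. Using (7) again, together with $\beta_l=2\beta_{l-1}$,

$$\mathbb EY_t\le\frac1{12}\sum_{l\ge1}4\beta_l\,\mathbb E(\mathrm{KL}_l+\mathrm{KL}_{l-1})\le\sum_l\beta_l\,\mathbb E\,\mathrm{KL}_l.\tag{11}$$

Next, (3) gives $\Gamma/(12c_{j+1})=2H\eta_j$ for $j\ge0$. So $\Gamma$ times the insertion probability equals $2\rho(k_l,k_{l+1})$, unless $l=0$ or $j=J$. These two exceptions omit at most

$$2H\eta_0\beta_0+2H\eta_J\le4H\eta_02^{-J}\le\lambda2^{-J}\le1/\tau.$$

Therefore

$$\Gamma\,\mathbb EZ_t\ge2\sum_l\beta_l\,\mathbb E\bar\rho^l-1/\tau.\tag{12}$$

Inequalities (10)–(12) prove (9). Summing (9) over the rounds, applying (8), and adding the cost of Lemma 4.1 proves the theorem. □

**Practical Example (Part 2).** *With $d=0$ and $B=1$, the expected regret is $O(n\log^4n\,\log^2(n\tau))$ against any fitness vector. This includes vectors under which some items are exponentially less popular than others.*

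### 4.2 An Unknown Horizon and a Growing Library

Number the items in order of first appearance, and let $N_t$ be the number of distinct items in $S_1,\dots,S_t$. At time $t$ in cycle $m$, use $\tau=2^m$ and $B=B_m$. Let $n$ be the least power of two that is at least $\max\{2,N_t\}$. Restart RouteRank with empty routers whenever $m$ or $n$ changes.

**Theorem 4.5 (main result).** *Fix $\varepsilon\in(0,1]$ and any sequence of queries, lists, features and clicks. For $T\ge1$, let $N=N_T$, let $B$ be the largest $B_m$ of a cycle begun by time $T$, and put $L=\log(4NTB)$. RouteRank with restarts satisfies*

$$\mathbb E\,\mathcal R(T)=O\Big(L^3\log^4(2N)\,\big(N+dL\log(2N)\big)\Big)=O(NL^7+dL^9).$$

*Up to factors polynomial in $L$, its expected total running time is*

$$(d+1)^2\sum_{t\le T}|S_t|+(N+T)N^\varepsilon,$$

*and its memory is $N^{1+\varepsilon}+Nd+d^2$. The constants depend only on $\varepsilon$.*

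The proof is in Appendix B. When $N+d$ is very large, Delage's bound for his smaller class can be the better one. A single mechanism achieves both.

**Corollary 4.6.** *Under the hypotheses of Theorem 4.4 of [7], mix the first-item distributions of GPER and RouteRank. Weight each in proportion to the product of the probabilities it assigned to past clicks. The regret in the sense of [7] is at most $10K(T^{3/4}+1)+\log2$ on every run, and the regret bound of Theorem 4.5 still holds.*

*Proof.* The product of the mixture's click probabilities telescopes to the average of the two products. Its total cost therefore exceeds the smaller of the two total costs by at most $\log2$. □

**Practical Example (Part 3).** *At the growth rate $N\le\sqrt T$ recommended in [7], the guarantee improves from $O(T^{3/4})$ to $O(\sqrt T\log^7T)$, and it now holds against all fitness vectors. The bound on average regret tends to zero whenever $N=o(T/\log^7T)$. Both conclusions survive the addition of a fixed number of query-dependent features with polynomially bounded weights.*

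## 5 Comparison of Guarantees

Table 2 specializes the bounds of Section 2 to lists of two items with $d=0$, where all the methods apply. For the earlier methods, $B$ bounds the norm of the fitness vector.

| Method | Regret | Amortized work per query |
|---|---|---|
| Gradient descent, GPER [7, 19] | $B\sqrt T$ | one projected gradient step |
| Online Newton Step [11] | $Ne^{O(B)}\log T$ | order $N^2$, plus a projection |
| AIOLI [13] | $NB\log(BT)$ | order $N^2$ |
| Bayesian mixture [8, 9, 15] | $N\log(BT)$ | polynomial in $N,B,T$ |
| RouteRank | $N\log^7(NT)$ in expectation, for all $b$ | $N^\varepsilon\,\mathrm{polylog}(NT)$ |

*Table 2: Guarantees for one fitness parameter per item, up to constants.*

For moderate $B$, the Bayesian mixture has fewer logarithmic factors than RouteRank. The next statement shows that only such factors can be gained in the worst case.

**Proposition 5.1.** *Let $N\ge2$. Suppose that cycle $m$ has at least $N+d$ rounds and that $\{-1,1\}^d\subseteq\Theta_m$. For every mechanism, some fixed sequence on at most $N$ items has*

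$$\mathbb E\,\mathcal R(2^m-1)\ge(\lfloor N/2\rfloor+d-1)/3.$$

*Proof.* Form $\lfloor N/2\rfloor$ disjoint pairs. During cycle $m$, present each pair except the last once, with zero features. Present the last pair $d$ times, with features $e_j$ and $0$ on the $j$-th occasion. Choose all these clicks by fair coins. In every other round, present a single item, which costs nothing.

The mechanism pays at least $\log2$ in expectation each time a pair is presented. In hindsight, some policy gives every clicked item a score advantage of 1 and pays $\log(1+e^{-1})$. The difference exceeds $1/3$. Averaging over the coins yields a fixed sequence with the stated regret. □

## 6 Conclusion

A growing library can be ranked with polylogarithmic regret per item, with no constraint on item fitness, and with work per query that depends only weakly on the size of the library.

The result is theoretical: the constants are large, and we have run no experiments. The new bound is an expectation for sequences fixed in advance, and we have not proved it for users who react to the mechanism's coins. RouteRank's scores also depend on the whole list, so the relative order of two items need not be independent of the other items shown, as it is in [7]. Handling adaptive users and removing the factor $N^\varepsilon$ are natural next steps.

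## A Construction of the Router

We use the following case of Theorem 1.3 of [10], together with the path-reporting statement that accompanies it.

**Theorem A.1 (Haeupler, Long and Saranurak).** *For fixed $\varepsilon\in(0,1]$ there are a constant $\gamma$ and a deterministic data structure for undirected unit-length graphs with $n$ vertices and initially $O(n)$ edges, with the following guarantees. Initialization takes time $O(n^{1+\varepsilon})$, and each edge insertion or deletion takes time $O(n^\varepsilon)$. In time $O(\log\log n)$ it estimates the distance between two given vertices within the range $[\mathrm{dist},\gamma\,\mathrm{dist}]$. On request it returns a connecting walk of length at most $\gamma\,\mathrm{dist}$, in additional time proportional to that length.*

For $n$ below a constant depending on $\varepsilon$, breadth-first search serves instead.

*Proof of Proposition 4.2.* Put $g=2\lceil\log_2n\rceil$ and $h_0=\lceil\gamma^2g\rceil$. We request a walk only when the distance estimate is at most $\gamma g$, and we erase its loops. This procedure either returns a simple path with at most $h_0$ edges or certifies that the distance exceeds $g$.

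*State.* A link with vector $(e_i-e_k,\phi_a)$ is an edge oriented from $k$ to $i$, with $\|\phi_a\|\le2$. Each live link is either *free* or belongs to exactly one *group*. The free links form an undirected graph, maintained by Theorem A.1.

A group $Q$ is a cycle of at most $h_0+1$ links. Its signed indicator $\chi^Q$ satisfies $\sum_a\chi^Q_av_a=(0,\psi_Q)$ for some $\psi_Q\in\mathbb R^d$. Put $\omega=(\delta/B)^2$. We maintain the inverse of

$$V=\omega I+\sum_Q\psi_Q\psi_Q^{\mathsf T},$$

where the sum runs over live groups.

*Query.* Given $v=(e_i-e_k,\phi)$, look for a path from $k$ to $i$ in the free graph. If none is returned, answer "far". Otherwise let $\chi^0$ be the signed indicator of the path, and put $\psi=\phi-\sum_a\chi_a^0\phi_a$. If $\psi^{\mathsf T}V^{-1}\psi>1$, answer "far". In the remaining case return

$$\chi=\chi^0+\sum_Q(\psi_Q^{\mathsf T}V^{-1}\psi)\,\chi^Q.$$

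The supports in this sum are disjoint, and

$$\sum_Q(\psi_Q^{\mathsf T}V^{-1}\psi)^2\le\psi^{\mathsf T}V^{-1}\psi\le1.$$

Hence $\|\chi\|^2\le h:=2h_0+1$. Moreover,

$$v-\sum_a\chi_av_a=(0,\omega V^{-1}\psi),\qquad\|\omega V^{-1}\psi\|^2\le\omega\,\psi^{\mathsf T}V^{-1}\psi\le\omega.$$

The error of the route is therefore at most $B\sqrt\omega=\delta$, for every $b$.

*Updates.* If an inserted vector was "far" because no path was returned, its link becomes free. If it failed the second test, remove the returned path from the free graph. Form a group from that path and the new link, oriented so that $\psi_Q=\psi$. Deleting a free link removes only that link. Deleting a member of a group discards the whole group. When $d=0$, no group is ever formed.

*Number of free links.* A free link is inserted only between vertices at distance greater than $g$. The free graph therefore never has a cycle of length at most $g$. If it had more than $2n$ edges, repeatedly removing vertices of degree at most 2 would leave a nonempty subgraph of minimum degree at least 3. In that subgraph, the non-backtracking walks of length $g/2$ from one vertex would have distinct endpoints. There are at least $3\cdot2^{g/2-1}>n$ such walks, a contradiction. So there are at most $2n$ free links.

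*Number of groups.* Let $d\ge1$, and suppose that $z$ groups are live. Order them by creation time. When each was created, all its predecessors in this order were live, and its vector satisfied $\psi^{\mathsf T}V^{-1}\psi>1$. Removing other groups from $V$ can only increase this quadratic form. Thus, starting from $\omega I$ and adding the $z$ outer products in order, we at least double the determinant at each step.

Since $\|\psi_Q\|\le2(h_0+1)$, the arithmetic-geometric mean inequality gives

$$2^z\le\Big(1+\frac{4z(h_0+1)^2}{d\,\omega}\Big)^d.$$

It follows that $z\le z_{\max}=O(dL_0)$. For $d=0$, put $z_{\max}=0$.

*Number of insertions.* Let $I_1$ count insertions of free links, and let $I_2$ count insertions that form groups. Let $E_1$ and $E_2$ count Delete calls on free and grouped links, respectively. Then

$$I_2\le z_{\max}+E_2,\qquad I_1\le2n+E_1+h_0I_2.$$

This proves (2) with $\kappa=h_0+1$ and $M=2n+(h_0+1)z_{\max}$.

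*Resources.* A query makes one oracle query and $O\big(h_0(d+1)+d^2+z_{\max}(d+h_0)\big)$ further operations. Each link enters and leaves the free graph at most once. Each group causes at most two rank-one updates of $V^{-1}$, at $O(d^2)$ operations each. We rebuild the oracle after every $n$ edge updates. This preserves the amortized time $O(n^\varepsilon)$ and limits its memory to $O(n^{1+\varepsilon})$. At most $M$ links are live, and each takes $O(d+1)$ memory. These estimates give the stated bounds. □

## B Proof of Theorem 4.5

Call the interval between consecutive restarts a *phase*. Up to time $T$ there are at most $\log_2T+\log_2N+2=O(L)$ phases. Their endpoints depend only on the fixed input sequence. Each phase lies within one cycle and has at most $\tau$ rounds, with $\tau\le2T$, $n\le2N$ and $B_m\le B$.

By Proposition 4.2, every phase has

$$J=O(L),\qquad\Gamma=3072\,\kappa\sigma\Lambda^2h=O\big(L\log^4(2N)\big),\qquad M=O\big(N+dL\log(2N)\big).$$

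Fix a competing policy for each cycle. Apply Theorem 4.4 to each phase, including the last incomplete one, with the policy of its cycle. Each phase contributes expected regret

$$O\Big(L^2\log^4(2N)\,\big(N+dL\log(2N)\big)\Big).$$

Sum over the phases. The costs of the competing policies are deterministic, and the bound does not depend on which policies were fixed. Taking the infima in (1) therefore proves the regret bound.

For the running time, Steps 1 and 2 of Table 1 examine $O(J|S_t|)$ pairs in expectation. Each pair, including its forest path if one is needed, takes $O(\Lambda J)$ router queries. Forming $f$ and updating the links takes time proportional to the total size of the resulting routes. Only links in the support of $f$ need to be checked in Step 7. This work totals $(d+1)^2\sum_t|S_t|$ times a polynomial in $L$.

There is at most one insertion per round, so there are at most $T$ insertions and at most $T$ deletions. There are $O(L^2)$ router initializations. By Proposition 4.2, these operations cost $(N+T)N^\varepsilon+Td^2$ times a polynomial in $L$. Since $T\le\sum_t|S_t|$, the time bound follows.

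Finally, the mechanism stores only the item numbering, the $2J+1$ routers of the current phase, and the routes of the current round. As $|S_t|\le N$, Proposition 4.2 gives the memory bound. □
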